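\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rD}{\mathrm{D}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\newcommand{\clco}{\overline{\co}\,}
\newcommand{\imp}[2]{$[\mathrm{(#1)}\Rightarrow\mathrm{(#2)}]$}
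\newenvironment{proof}{\par\noindent\textbf{Proof }}{\hfill$\square$\par\medskip}

\begin{document}

\title{Strong duality and reducibility in convex infinite optimization:
closedness along lines and Menger index sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a convex program with constraints indexed by a set $T$, and a family
$\cH$ of finite sets covering $T$. Dinh, Goberna, L\'opez and Volle proved that
$\cH$-stable strong duality holds if and only if a certain set $\cA_\cH$ is
convex and weak$^*$-closed. We show that it suffices for $\cA_\cH$ to be closed
along lines and stable under bounded countable convex combinations. The
criterion is valid in Fr\'echet spaces, and in all locally convex spaces under a
continuity condition. It covers countable families and, for upper semicontinuous
data, families with Menger's covering property. For duality with one multiplier,
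the Menger spaces are exactly the metrizable index spaces for which it is valid.
We give local and pointwise versions, and characterize stable
$\cH$-reducibility for countable families with no qualification condition on the
finite subproblems.
\end{abstract}

\section{Introduction}

This paper deals with the closedness conditions that govern strong duality for
the \textit{convex infinite programming problem}
\begin{equation*}
(\rP)\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ \ t\in T.
\end{equation*}
Here $X$ is a real Hausdorff locally convex space, and $f$ and the $f_t$ are
proper, convex and lower semicontinuous on $X$. Let $\cF(T)$ be the family of
non-empty finite subsets of $T$. Following Dinh, Goberna, L\'opez and Volle
\cite{DGLV}, we fix $\emptyset\ne\cH\subset\cF(T)$ and attach to $(\rP)$ the
$\cH$\textit{-dual problem}
\begin{equation*}
(\rD_\cH)\qquad \sup_{H\in\cH,\ \mu\in\R_+^H}\ \inf_{x\in X}
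\Big\{f(x)+\sum_{t\in H}\mu_tf_t(x)\Big\},
\end{equation*}
where $0\times(+\infty)=0$. The choice $\cH=\cF(T)$ gives the Lagrangian-Haar
dual $(\rD)$. Other standard choices are $\cH_1:=\{\{t\}:t\in T\}$ and, when
$T=\N$, $\cH_\N:=\{\{1,\dots,m\}:m\in\N\}$. The family $\cH$ is
\textit{covering} if its union is $T$.

One speaks of $\cH$\textit{-strong duality} when $\inf(\rP)=\max(\rD_\cH)$, and
of $\cH$\textit{-stable strong duality} when this equality survives every
continuous linear perturbation of $f$. Keeping only the constraints indexed by
$H\in\cF(T)$ produces a subproblem $(\rP_H)$, with Lagrangian dual $(\rD_H)$.
Problem $(\rP)$ is $\cH$\textit{-reducible} if $\inf(\rP)=\inf(\rP_H)$ for some
$H\in\cH$, and $(\rD)$ is $\cH$\textit{-reducible} if $\sup(\rD)=\sup(\rD_H)$
for some $H\in\cH$.

The two main characterizations in \cite{DGLV} rest on the set
\begin{equation*}
\cA_\cH:=\bigcup_{H\in\cH,\ \mu\in\R_+^H}
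\epi\Big(f+\sum_{t\in H}\mu_tf_t\Big)^*\subset X^*\times\R .
\end{equation*}
By \cite[Theorem 3.1]{DGLV}, if $\alpha:=\inf(\rP)$ is finite, $\cH$-strong
duality amounts to $(0,-\alpha)\in\cA_\cH$. It implies that $(\rD)$ is
$\cH$-reducible with zero duality gap, which implies that $(\rP)$ is
$\cH$-reducible. All these properties are equivalent under the condition
\begin{equation*}
(\mathrm{R}_\cH)\qquad \inf(\rP_H)=\max(\rD_H)\ \text{ whenever }H\in\cH
\text{ and }\inf(\rP_H)\in\R .
\end{equation*}
By \cite[Theorem 5.1]{DGLV}, if $\cH$ is covering and $\inf(\rP)<+\infty$, then
\begin{equation}\label{old}
\cH\text{-stable strong duality}\iff\cA_\cH\text{ is convex and }w^*\text{-closed}.
\end{equation}

Our main result, Theorem \ref{main}, removes the $w^*$-closure from
\eqref{old}. Call a set $\sigma$\textit{-convex} if it contains the countable
convex combinations of its equicontinuous sequences, and \textit{linearly
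closed} if it contains the end points of its segments. We prove that
\begin{equation}\label{new}
\cH\text{-stable strong duality}\iff
\cA_\cH\text{ is $\sigma$-convex and linearly closed}.
\end{equation}
For general sets these two properties together are strictly weaker than being
closed and convex, even in $\ell_2$, so \eqref{new} needs hypotheses that
\eqref{old} does not. It is enough that $X$ be a Fr\'echet space and that $\cH$
be a \textit{Menger family}. This includes every countable family. It also
includes $\cH_1$ and $\cF(T)$ when $T$ is $\sigma$-compact and the data are
upper semicontinuous in $t$. Among metrizable spaces the hypotheses are exact:
the criterion for $\cH_1$ characterizes the Menger index spaces, and the
criterion for $\cH_\N$ characterizes the complete decision spaces.

The same method improves \cite[Theorem 3.1]{DGLV} when the objective ranges over
an open set of linear perturbations. The zero gap requirement in that theorem
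then becomes redundant. Moreover, for countable $\cH$, the reducibility of
$(\rP)$ can be characterized without $(\mathrm{R}_\cH)$ and without reference to
$\alpha$.

For $\cH=\cF(T)$, conditions of type \eqref{old} appear in
\cite{DGLS,BGW,FLN}. The sequel \cite{DGLV2} of \cite{DGLV} treats primal
attainment and Farkas lemmas, and Helly-type reduction theorems in finite
dimensions can be found in \cite{Bor}. The recent papers \cite{HKL,CHL} close
duality gaps under Slater conditions by modifying the dual problem or the
relaxation, whereas we keep $(\rD_\cH)$ unchanged. For conic linear programs,
\cite[Proposition 3.3]{KKM} places the linearly accessible points of an
analogous set in the epigraph of a value function, which corresponds to the easy
implication in \eqref{new}. Linear closedness is known to imply closedness for
convex sets that are finite-dimensional or have interior points \cite{Hol}, but
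$\cA_\cH$ need have neither property. Countably convex sets were studied by
Lifshits \cite{Lif} and Jameson \cite{Jam} in connection with interiors and open
mapping theorems; see also \cite[Section 1.2]{Z}. To our knowledge \eqref{new}
is new even for countably many constraints on a Hilbert space.

Section 2 fixes the notation and introduces Menger families. Section 3 contains
the closedness theorem on which the rest depends. Section 4 establishes
\eqref{new} in a local form (Theorem \ref{main}) and gives a version for a
single objective (Theorem \ref{point}). Section 5 studies $\cH$-reducibility
(Theorems \ref{red1} and \ref{red2}). Section 6 shows that the hypotheses are
sharp (Theorem \ref{index} and Proposition \ref{complete}).

\section{Preliminaries}

Let $Y$ be a real Hausdorff locally convex space, in practice $X$ or
$X\times\R$. Topological terms in $Y^*$, and the closure $\overline{C}$, refer
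to the $w^*$-topology unless otherwise stated. \textit{Strongly open} refers to
the topology $\beta(Y^*,Y)$, which is the norm topology if $Y$ is normed. We
write lsc and usc for lower and upper semicontinuous, $h^*$ for the conjugate of
$h$, $\delta_A$ for the indicator function of $A$, and $\Gamma(X)$ for the class
of proper lsc convex functions on $X$. Throughout,
$\{f;\ f_t,\ t\in T\}\subset\Gamma(X)$.

Let $\cQ$ be the family of closed, absolutely convex, equicontinuous subsets of
$Y^*$. It is directed by inclusion and covers $Y^*$. Each $Q\in\cQ$ is compact
and strongly bounded, and its span $Y_Q^*$, normed by the gauge of $Q$, is a
Banach space. If $C\subset Y^*$ is convex, so is
\begin{equation*}
C':=\bigcup_{Q\in\cQ}\overline{C\cap Q},
\end{equation*}
and $C\subset C'\subset\overline{C}$. The Krein-\v{S}mulian theorem
\cite[IV.6.4]{Sch} states that, when $Y$ is a Fr\'echet space, every convex set
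$C$ with $C'=C$ is closed.

\subsection{Perturbed problems}

Put $E_H:=\{x:f_t(x)\le0,\ t\in H\}$, $E:=E_T$ and $g:=f+\delta_E$. Besides
$\cA_\cH$ we use
\begin{gather*}
\cB_\cH:=\bigcup_{H\in\cH}\epi(f+\delta_{E_H})^*,\qquad
\psi_\cH:=\inf_{H\in\cH}(f+\delta_{E_H})^*,\\
\varphi_\cH:=\inf_{H\in\cH,\ \mu\in\R_+^H}\Big(f+\sum_{t\in H}\mu_tf_t\Big)^* .
\end{gather*}
The subscript is omitted when $\cH=\cF(T)$. The function $\varphi$ is convex
\cite[(2.1)]{DGLV}, and so is $\psi$, being the infimum of a downward directed
family of convex functions.

A superscript $x^*\in X^*$ on a problem means that $f$ is replaced by $f-x^*$.
Thus
\begin{equation*}
\inf(\rP^{x^*})=-g^*(x^*),\qquad \sup(\rD_\cH^{x^*})=-\varphi_\cH(x^*),\qquad
g^*\le\psi_\cH\le\varphi_\cH\le f^* .
\end{equation*}
We say that $\cH$-strong duality holds \textit{at} $x^*$ if
$\inf(\rP^{x^*})=\max(\rD_\cH^{x^*})$. When $g$ is proper we have
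$g^*>-\infty$, and the definitions give
\begin{align}
\cH\text{-strong duality holds at }x^*&\iff
\epi g^*\cap(\{x^*\}\times\R)\subset\cA_\cH,\label{sd}\\
(\rP^{x^*})\text{ is }\cH\text{-reducible}&\iff
\epi g^*\cap(\{x^*\}\times\R)\subset\cB_\cH.\label{rd}
\end{align}

We say that $C\subset X^*\times\R$ \textit{generates} $g$ if
$C+(\{0\}\times\R_+)\subset C$ and
\begin{equation*}
g(x)=\sup\{\langle x^*,x\rangle-r:(x^*,r)\in C\}\quad\text{for all }x\in X.
\end{equation*}
If $\cH$ is covering, $g$ is the supremum of the functions
$f+\sum_{t\in H}\mu_tf_t$, and also of the functions $f+\delta_{E_H}$. Each of
them equals its biconjugate. Hence $\cA_\cH$, $\cB_\cH$ and their convex hulls
generate $g$. So do $\epi\varphi$ and $\epi\psi$. The following standard fact is
a variant of \cite[Lemma 5.2]{DGLV}.

\begin{lemma}\label{gen}
Let $C$ generate $g$. If $g$ is proper, then $\clco C=\epi g^*$. Moreover, $g$
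is proper as soon as some line $\{x_0^*\}\times\R$ meets $C$ without being
contained in $\clco C$.
\end{lemma}

\begin{proof}
The set $\clco C$ is the epigraph of an lsc convex function $\theta$ with
$\theta^*=g$. If $g$ is proper, so is $\theta$, and $\theta=\theta^{**}=g^*$.
For the second assertion, take $(x_0^*,r_0)\notin\clco C$. By separation there
is $(x,s)\in X\times\R$ with
\begin{equation*}
\sup\{\langle x^*,x\rangle-sr:(x^*,r)\in C\}<\langle x_0^*,x\rangle-sr_0 .
\end{equation*}
Since $(x_0^*,r)\in C$ for all large $r$, we have $s>0$. Therefore
$g(x/s)<+\infty$.
\end{proof}

\begin{lemma}\label{bdd}
Let $C$ be a convex set generating $g$. If $X$ is a reflexive Banach space, or
if $g$ is finite and continuous at some point, then $\overline{C}=C'$.
\end{lemma}

\begin{proof}
In the reflexive case, each point of $\overline{C}$ is the norm limit of a
sequence in $C$, by Mazur's theorem. Suppose now that $g\le\beta\in\R$ on
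$x_0+V$, where $V$ is a balanced neighborhood of $0$. For $\rho\in\R$ consider
the open set $O_\rho:=\{(x^*,r):\langle x^*,x_0\rangle-r>\rho\}$. Each
$(x^*,r)\in C\cap O_\rho$ satisfies
\begin{equation*}
\sup_{v\in V}|\langle x^*,v\rangle|\le\beta-\rho,\qquad
\rho<\langle x^*,x_0\rangle-r\le\beta,
\end{equation*}
so $C\cap O_\rho$ is equicontinuous. Any point of $\overline{C}$ lies in some
$O_\rho$, hence in $\overline{C\cap O_\rho}\subset C'$.
\end{proof}

Our usual hypothesis on the decision space is
\begin{equation*}
(\mathrm{A})\qquad X\text{ is a Fr\'echet space, or $g$ is finite and
continuous at some point.}
\end{equation*}

\subsection{Menger families}

A topological space is \textit{Menger} if, given open covers
$\cU_1,\cU_2,\dots$, one can select finitely many members of each $\cU_n$ so
that all the selected sets together cover the space. Every $\sigma$-compact
space is Menger, and every Menger space is Lindel\"of. Both $\sigma$-compactness
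and the Menger property pass to closed subspaces, continuous images, countable
unions and products with compact spaces. The two properties agree for completely
metrizable spaces \cite{Hur}, but not for subsets of $\R$ \cite{FM}. We call
$M\subset Y^*$ \textit{boundedly Menger} (\textit{boundedly $\sigma$-compact})
if $M\cap Q$ is Menger ($\sigma$-compact) for every $Q\in\cQ$.

\begin{definition}
The family $\cH$ is Menger (respectively, $\sigma$-compact) if $T$ carries a
topology such that $t\mapsto f_t(x)$ is usc for each $x\in\dom f$, and each
space
\begin{equation*}
T_k(\cH):=\{(t_1,\dots,t_k)\in T^k:\{t_1,\dots,t_k\}\in\cH\},\qquad k\in\N,
\end{equation*}
is Menger (respectively, $\sigma$-compact).
\end{definition}

Every countable family is $\sigma$-compact, as the discrete topology shows.
Suppose that $T$ is a topological space and the data are usc in $t$. If $T$ is
Menger, so is $\cH_1$, since $T_k(\cH_1)$ is the diagonal. If $T$ is
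$\sigma$-compact, so are $\cF(T)$ and $\{H\in\cF(T):|H|\le m\}$. For the latter
family, each $T_k(\cH)$ is a finite union of continuous images of $T^m$.

\begin{lemma}\label{menger}
If $\cH$ is Menger ($\sigma$-compact), then $\cA_\cH$ is boundedly Menger
(boundedly $\sigma$-compact). If $\cH$ is countable, then $\cB_\cH$ is boundedly
$\sigma$-compact.
\end{lemma}

\begin{proof}
Let $Q\subset X^*\times\R$ be compact. For $k,m\in\N$ and $0\le j\le k$, let
$G_{j,k,m}$ be the set of all
$(t,\mu,(x^*,r))\in T_k(\cH)\times[1/m,m]^j\times Q$ such that
\begin{equation*}
\langle x^*,x\rangle-r-f(x)-\sum_{i=1}^{j}\mu_if_{t_i}(x)\le0
\quad\text{for all }x\in\dom f .
\end{equation*}
As the $\mu_i$ are positive, the left-hand side is an lsc function of
$(t,\mu,x^*,r)$, even if some $f_{t_i}(x)$ is infinite. So $G_{j,k,m}$ is closed
in the product, and is therefore Menger ($\sigma$-compact). By listing first the
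indices with a positive multiplier, we see that $\cA_\cH\cap Q$ is the union of
the projections on $Q$ of these countably many sets. The last assertion holds
because $\cB_\cH$ is then a countable union of closed sets.
\end{proof}

\section{Linearly closed $\sigma$-convex sets}

\subsection{Definitions and first examples}

Let $(u_n)$ be an equicontinuous sequence in $Y^*$, and let $\lambda_n\ge0$ with
$\sum_n\lambda_n=1$. The series $\sum_n\lambda_nu_n$ converges in some $Y_Q^*$,
hence in $Y^*$. We call its sum a $\sigma$\textit{-convex combination} of the
$u_n$. It belongs to every closed convex set containing all the $u_n$. Ordinary
convex combinations are a special case.

\begin{definition}
Let $M,W\subset Y^*$.\newline
$\mathrm{(i)}$ $M$ is $\sigma$-convex regarding $W$ if every $\sigma$-convex
combination of points of $M$ that lies in $W$ belongs to $M$.\newline
$\mathrm{(ii)}$ $M$ is linearly closed regarding $W$ if $w\in M$ whenever
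$w\in W$ and $[a,w[\,\subset M$ for some $a\ne w$.\newline
The reference to $W$ is dropped when $W=Y^*$.
\end{definition}

If $M$ is $w^*$-closed convex regarding $W$, that is, if
$(\clco M)\cap W\subset M$, then it has both properties. Every convex set in a
finite-dimensional space is $\sigma$-convex \cite{RW}.

\begin{remark}\label{meaning}
Suppose that $\cA_\cH$ is convex. Then it is linearly closed if and only if
$(\rD_\cH^{x^*})$ is solvable whenever its value is finite, and
$x^*\mapsto\sup(\rD_\cH^{x^*})$ is usc on each line of $X^*$. Indeed, closedness
along vertical lines means that $\cA_\cH=\epi\varphi_\cH$. The part of this
epigraph above a line is a planar convex set, which is closed exactly when it is
linearly closed.
\end{remark}

Neither property alone gives stable strong duality.

\begin{example}
Let $X=\R$, $f=0$ and $f_k(x)=kx^2$, $k\in\N$. Then
$\cA=(\R\times\,]0,+\infty[)\cup\{(0,0)\}$ is $\sigma$-convex but not linearly
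closed. For $x^*\ne0$ the problem $(\rD^{x^*})$ has no optimal solution.
\end{example}

\begin{example}
Let $X=\ell_2$, $f=0$ and $f_k(x)=x_k$, $k\in\N$. Then $\cA=K\times\R_+$, where
$K$ is the cone of non-negative finitely supported sequences. This set is convex
and linearly closed, but not $\sigma$-convex. For $x^*=(2^{-k})_k$ we have
$\inf(\rP^{x^*})=0$ and $\sup(\rD^{x^*})=-\infty$.
\end{example}

\subsection{A closedness theorem}

The next lemma is the central step. Its tree construction is modelled on
Hurewicz's argument \cite{Hur} that $\N^\N$ is not Menger. The use of series
with geometric weights is familiar from the open mapping theorem and from
Simons' inequality \cite{Sim}.

\begin{lemma}\label{core}
Let $C\subset Y^*$ be equicontinuous, $\sigma$-convex and Menger, and let
$p\in\overline{C}$. If $C\cap[p,u]$ is closed for every $u\in C$, then $p\in C$.
\end{lemma}

\begin{proof}
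After a translation, $p=0$. Assume that $0\notin C$. By the hypothesis on
segments, the number
\begin{equation*}
\gamma(y):=\max\{\lambda>0:y\in\lambda C\}
\end{equation*}
exists and is finite for each $y\in\bigcup_{\lambda>0}\lambda C$. Since $C$ is
convex,
\begin{equation}\label{super}
\gamma(y+\lambda u)\ge\gamma(y)+\lambda\qquad(u\in C,\ \lambda>0).
\end{equation}

\textit{Step 1: a tree of points of $C$.} For $\sigma\in\N^n$, $n\ge0$, let
$\sigma|k$ be its initial segment of length $k$, and $\sigma m$ its extension by
$m\in\N$. We define closed absolutely convex neighborhoods $N_\sigma$ of $0$ and
points $u_\sigma\in C\cap N_\sigma$, starting from $N_\emptyset:=Y^*$ and any
$u_\emptyset\in C$. Suppose this is done up to length $n$. For $\sigma\in\N^n$
set
\begin{equation*}
y_\sigma:=\sum_{k=0}^n2^{-k}u_{\sigma|k},\qquad
S_\sigma:=\Big\{sy_\sigma:0\le s\le\frac1{\gamma(y_\sigma)+2^{-n}}\Big\}.
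\end{equation*}
The segment $S_\sigma$ is compact, and it misses $C$ by the definition of
$\gamma$. So the complements of the closed sets $S_\sigma+N$, where $N$ runs
over the closed absolutely convex neighborhoods of $0$, cover $C$. As $C$ is
Lindel\"of, countably many of them suffice. Taking finite intersections we
obtain neighborhoods
$N_\sigma\supset N_{\sigma1}\supset N_{\sigma2}\supset\cdots$ such that the
closed sets $F_{\sigma m}:=S_\sigma+N_{\sigma m}$, which decrease with $m$,
satisfy
\begin{equation}\label{empty}
C\cap\bigcap_{m\in\N}F_{\sigma m}=\emptyset .
\end{equation}
Since $0\in\overline{C}$, we can pick $u_{\sigma m}\in C\cap N_{\sigma m}$.

\textit{Step 2: choice of a branch.} For $\sigma\in\N^n$ let
$G_\sigma:=\bigcap_{k=1}^nF_{\sigma|k}$, with $G_\emptyset:=Y^*$. Let $\cU_n$ be
the family of open sets that meet $G_\sigma$ for only finitely many
$\sigma\in\N^n$. We claim that $\cU_n$ covers $C$, which is clear for $n=0$.
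Suppose that $c\in C$ lies in some $O\in\cU_n$, and let
$\sigma_1,\dots,\sigma_l$ be the $\sigma\in\N^n$ with
$O\cap G_\sigma\neq\emptyset$. By \eqref{empty} there are $m_i$ with
$c\notin F_{\sigma_im_i}$. The open set $O\setminus\bigcup_iF_{\sigma_im_i}$
contains $c$, and it can meet $G_{\sigma m}$, $\sigma\in\N^n$, only if
$\sigma=\sigma_i$ and $m<m_i$ for some $i$. It thus belongs to $\cU_{n+1}$, and
the claim follows by induction.

Each $\cU_n$ is stable under finite unions. So the Menger property provides
$O_n\in\cU_n$, $n\ge1$, with $C\subset\bigcup_nO_n$. Every finite sequence has
infinitely many one-term extensions, so we can choose $\tau\in\N^\N$ term by
term in such a way that
\begin{equation}\label{branch}
G_{\tau|n}\cap O_n=\emptyset\quad\text{for all }n\ge1 .
\end{equation}

\textit{Step 3: an uncovered point of $C$.} Let
$y:=\sum_{k\ge0}2^{-k}u_{\tau|k}$. By $\sigma$-convexity $y\in2C$, so
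$z:=y/\gamma(y)$ is a well-defined point of $C$. For each $n\ge0$,
\begin{equation*}
y=y_{\tau|n}+2^{-n}v_n,\qquad\text{where}\quad
v_n:=\sum_{j\ge1}2^{-j}u_{\tau|(n+j)}\in C\cap N_{\tau|(n+1)} .
\end{equation*}
By \eqref{super}, $\gamma(y)\ge\gamma(y_{\tau|n})+2^{-n}$. Consequently,
\begin{equation*}
z=\frac{1}{\gamma(y)}\,y_{\tau|n}+\frac{2^{-n}}{\gamma(y)}\,v_n
\in S_{\tau|n}+N_{\tau|(n+1)}=F_{\tau|(n+1)} .
\end{equation*}
Thus $z\in G_{\tau|n}$ for all $n$. By \eqref{branch}, $z$ lies in no $O_n$,
which contradicts $z\in C$.
\end{proof}

We now pass to unbounded sets, and localize.

\begin{theorem}[Closedness from lines and series]\label{closed}
Let $C\subset Y^*$ be convex, and let $W$ be a strongly open convex set meeting
$C$. Let $M$ be a boundedly Menger set with $C\cap W\subset M\subset C$, which
is $\sigma$-convex and linearly closed regarding $W$. Then $C'\cap W\subset M$.
If $Y$ is a Fr\'echet space, then $\overline{C}\cap W\subset M$.
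\end{theorem}

\begin{proof}
Let $w\in C'\cap W$ and $a\in C\cap W$. Choose $Q\in\cQ$ with $a\in Q$ and
$w\in\overline{C\cap Q}$, so that $[a,w]\subset Q\cap W$. The set
$M\cap W=C\cap W$ is convex and $M$ is linearly closed regarding $W$. Hence
$M\cap[a,w]=[a,z]$ for some $z$. As $Q$ is strongly bounded, there is
$\eta\in\,]0,1[$ with $B:=z+2\eta Q\subset W$.

The set $C_0:=M\cap B$ is equicontinuous. It is Menger, being closed in
$M\cap3Q$. It is $\sigma$-convex and linearly closed, because $B$ is a closed
convex subset of $W$. For $u\in C\cap Q$ we have
$z+\eta(u-z)\in C\cap B=C_0$, and therefore $p:=z+\eta(w-z)\in\overline{C_0}$.
Lemma \ref{core} yields $p\in M$. By the choice of $z$ this forces $z=w$, so
$w\in M$.

Now let $Y$ be a Fr\'echet space. By Zorn's lemma there is a maximal convex set
$D\supset C$ with $D\cap W\subset M$. The first part, applied to $D$, gives
$D'\cap W\subset M$, so $D'=D$ by maximality. By the Krein-\v{S}mulian theorem
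$D$ is closed, whence $\overline{C}\cap W\subset D\cap W\subset M$.
\end{proof}

\begin{proposition}\label{tool}
Assume $(\mathrm{A})$. Let $C$ be a convex set generating $g$, let
$U\subset X^*$ be convex and strongly open, and let $M$ be as in Theorem
\ref{closed} with $W:=U\times\R$. Suppose that, for some $x_0^*\in U$, the line
$\{x_0^*\}\times\R$ meets $M$ without being contained in it. Then $g$ is proper
and $\epi g^*\cap W\subset M$.
\end{proposition}

\begin{proof}
Theorem \ref{closed} gives $\overline{C}\cap W\subset M$, directly if $X$ is a
Fr\'echet space and through Lemma \ref{bdd} otherwise. So $\{x_0^*\}\times\R$
meets $C$ and is not contained in $\overline{C}$. By Lemma \ref{gen}, $g$ is
proper and $\overline{C}=\epi g^*$.
\end{proof}

\section{$\cH$-stable strong duality}

In the next theorem the perturbations may be confined to an open set, and the
feasibility of $(\rP)$ is part of the conclusion.

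\begin{theorem}[$\cH$-stable strong duality]\label{main}
Assume $(\mathrm{A})$, and let $\cH$ be a covering Menger family. Let
$U\subset X^*$ be a strongly open convex set containing a point at which
$\varphi_\cH$ is finite. Then the assertions below are equivalent:\newline
$\mathrm{(i)}$ $E\cap\dom f\ne\emptyset$, and $\cH$-strong duality holds at
every $x^*\in U$.\newline
$\mathrm{(ii)}$ $\cA_\cH$ is $w^*$-closed convex regarding $U\times\R$.\newline
$\mathrm{(iii)}$ $\cA_\cH$ is $\sigma$-convex and linearly closed regarding
$U\times\R$.\newline
In particular, if $E\cap\dom f\ne\emptyset$, the equivalence \eqref{new} holds.
\end{theorem}

\begin{proof}
\imp{i}{ii} This is the easy part of \cite[Theorem 5.1]{DGLV}. It follows from
\eqref{sd} and the inclusion $\clco\cA_\cH\subset\epi g^*$.

\imp{ii}{iii} End points of segments of $\cA_\cH$, and $\sigma$-convex
combinations of its points, lie in $\clco\cA_\cH$.

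\imp{iii}{i} Take $M:=\cA_\cH$ and $C:=\co\cA_\cH$. The set $C$ generates $g$
since $\cH$ is covering, and $M$ is boundedly Menger by Lemma \ref{menger}. The
$\sigma$-convexity in (iii) gives $C\cap(U\times\R)\subset M$. If $x_0^*\in U$
and $\varphi_\cH(x_0^*)\in\R$, the line $\{x_0^*\}\times\R$ meets $M$ in a
half-line. Proposition \ref{tool} and \eqref{sd} now give (i).

Finally, if $E\cap\dom f\neq\emptyset$, then
$-\infty<g^*\le\varphi_\cH\le f^*$. So $\varphi_\cH$ is finite on the non-empty
set $\dom f^*$, and we may take $U=X^*$.
\end{proof}

Lemma \ref{core} only involves segments issuing from one point. This yields a
criterion for the unperturbed problem alone.

\begin{theorem}[$\cH$-strong duality for one objective]\label{point}
Let $X$ be a reflexive Banach space, or let $g$ be finite and continuous at some
point. Let $\cH$ be a covering Menger family such that $\cA_\cH$ is
$\sigma$-convex, and let $\alpha:=\inf(\rP)\in\R$. Then the assertions below are
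equivalent:\newline
$\mathrm{(i)}$ $\alpha=\max(\rD_\cH)$.\newline
$\mathrm{(ii)}$ Each segment joining $(0,-\alpha)$ to a point of $\cA_\cH$ meets
$\cA_\cH$ in a closed set.
\end{theorem}

\begin{proof}
Put $p:=(0,-\alpha)$, so that (i) means $p\in\cA_\cH$.

\imp{i}{ii} By convexity, these segments are contained in $\cA_\cH$.

\imp{ii}{i} Lemmas \ref{gen} and \ref{bdd} give $p\in\epi g^*=(\cA_\cH)'$. So
$p\in\overline{\cA_\cH\cap Q}\subset Q$ for some $Q\in\cQ$. By Lemma
\ref{menger} and (ii), the set $\cA_\cH\cap Q$ satisfies the hypotheses of Lemma
\ref{core}, and hence contains $p$.
\end{proof}

In \cite[Theorem 5.3]{DGLV}, $\cH_1$-stable strong duality is derived from a
Slater condition when $T$ is compact and convex and the data are concave and usc
in $t$. For a bounded finite-dimensional $T$ which need not be compact, a uniform
Slater condition makes $\sigma$-convexity automatic. Stable strong duality is
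then decided on the lines of $X^*$, whatever the dimension of $X$.

\begin{corollary}[$\cH_1$-stable strong duality]\label{concave}
Assume $(\mathrm{A})$ and the following:\newline
$\mathrm{(a)}$ $T$ is a bounded, convex, $\sigma$-compact subset of $\R^d$.\newline
$\mathrm{(b)}$ For each $x\in\dom f$, the function $t\mapsto f_t(x)$ is finite,
concave and usc on $T$.\newline
$\mathrm{(c)}$ $\sup_{t\in T}f_t(\bar x)<0$ for some $\bar x\in\dom f$.\newline
Then $\cA_{\cH_1}$ is $\sigma$-convex. Hence $\cH_1$-stable strong duality holds
if and only if $(\rD_{\cH_1}^{x^*})$ is solvable whenever its value is finite,
and this value is an usc function of $x^*$ on each line of $X^*$.
\end{corollary}

\begin{proof}
Let $(x^*,r)=\sum_n\lambda_n(x_n^*,r_n)$ be a $\sigma$-convex combination of
points $(x_n^*,r_n)\in\epi(f+\mu_nf_{t_n})^*$. For $x\in\dom f$, the set
\begin{equation*}
G_x:=\{(\mu,\mu t,s):\mu\ge0,\ t\in T,\ s\le\mu f_t(x)\}\subset\R^{d+2}
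\end{equation*}
is convex by (b), and it contains the points
$(\mu_n,\mu_nt_n,\langle x_n^*,x\rangle-f(x)-r_n)$. Taking $x=\bar x$ and using
(c), we see that $(\mu_n)$ is bounded. By (a), these points form a bounded
sequence for each $x\in\dom f$. As $G_x$ is finite-dimensional, it is
$\sigma$-convex, and so
\begin{equation*}
(\mu,\nu,\langle x^*,x\rangle-f(x)-r)\in G_x,\quad\text{where }
\mu:=\sum_n\lambda_n\mu_n,\ \ \nu:=\sum_n\lambda_n\mu_nt_n .
\end{equation*}
Note that $\mu$ and $\nu$ do not depend on $x$. If $\mu=0$ we get
$(x^*,r)\in\epi f^*$. Otherwise $t:=\nu/\mu\in T$ and
$(x^*,r)\in\epi(f+\mu f_t)^*$. Thus $\cA_{\cH_1}$ is $\sigma$-convex. The rest
follows from Theorem \ref{main} and Remark \ref{meaning}.
\end{proof}

We turn to a consistent linear system
$\{\langle a_t^*,x\rangle\le b_t,\ t\in T\}$, with $a_t^*\in X^*$. Put
$f:=0$, $f_t:=a_t^*-b_t$ and
\begin{equation*}
\cK_\cH:=\bigcup_{H\in\cH}\cone\big(\{(a_t^*,b_t):t\in H\}\cup\{(0,1)\}\big),
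\end{equation*}
where $\cone$ denotes the convex conical hull.

\begin{corollary}[Linear infinite programs]
Assume that $X$ is a Fr\'echet space or that $E$ has interior points, and let
$\cH$ be a covering Menger family. Then $\cH$-strong duality holds for every
continuous linear objective if and only if $\cK_\cH$ is $\sigma$-convex and
linearly closed.
\end{corollary}

\begin{proof}
The epigraph of $(\sum_{t\in H}\mu_tf_t)^*$ is
$\sum_{t\in H}\mu_t(a_t^*,b_t)+(\{0\}\times\R_+)$. So $\cA_\cH=\cK_\cH$, and
Theorem \ref{main} applies.
\end{proof}

\section{$\cH$-reducibility}

Replacing $\cA_\cH$ by $\cB_\cH$ gives a characterization of reducibility in
which $(\mathrm{R}_\cH)$ plays no role.

\begin{theorem}[Stable $\cH$-reducibility]\label{red1}
Assume $(\mathrm{A})$, and let $\cH$ be a countable covering family. Let
$U\subset X^*$ be a strongly open convex set containing a point at which
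$\psi_\cH$ is finite. Then the assertions below are equivalent:\newline
$\mathrm{(i)}$ $E\cap\dom f\ne\emptyset$, and $(\rP^{x^*})$ is $\cH$-reducible
for every $x^*\in U$.\newline
$\mathrm{(ii)}$ $\cB_\cH$ is $\sigma$-convex and linearly closed regarding
$U\times\R$.
\end{theorem}

\begin{proof}
\imp{i}{ii} By \eqref{rd} and the inclusion $\clco\cB_\cH\subset\epi g^*$, the
set $\cB_\cH$ is $w^*$-closed convex regarding $U\times\R$.

\imp{ii}{i} As in the proof of Theorem \ref{main}, the sets $M:=\cB_\cH$ and
$C:=\co\cB_\cH$ satisfy the hypotheses of Proposition \ref{tool}. Now use
\eqref{rd}.
\end{proof}

Where the value functions are finite, a category argument supplies both
$\sigma$-convexity and linear closedness, and only attainment has to be checked.

\begin{lemma}\label{baire}
Assume $(\mathrm{A})$. Let $\theta$ be a convex function on $X^*$ whose epigraph
generates $g$, and which is finite on a non-empty strongly open convex set $U$.
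Suppose that $\epi\theta\cap(U\times\R)\subset M\subset\epi\theta$ for some
boundedly $\sigma$-compact set $M$. Then $\theta=g^*$ on $U$.
\end{lemma}

\begin{proof}
Let $Q\subset X^*$ be a member of $\cQ$ meeting $U$. Then $U_Q:=U\cap X_Q^*$ is
open and convex in the Banach space $X_Q^*$. Write each set
$M\cap(nQ\times[-n,n])$, $n\in\N$, as a countable union of compact sets, and
project these on $X^*$. We obtain countably many closed subsets of $X_Q^*$ which
cover $U_Q$, and on each of which $\theta$ is bounded above. By Baire's theorem
one of them contains a non-empty open subset of $U_Q$. Hence $\theta$ is
continuous on $U_Q$ for the norm of $X_Q^*$.

It follows that $M$ contains each point of $U\times\R$ which is the limit, in
some $X_Q^*\times\R$, of a sequence in $\epi\theta$. End points of segments of
$M$ are such limits. So are $\sigma$-convex combinations of points of $M$, as
one sees by normalizing the partial sums. Proposition \ref{tool}, with
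$C:=\epi\theta$, gives $\theta\le g^*$ on $U$. The opposite inequality holds
because $\epi\theta$ generates $g$.
\end{proof}

Assertions (ii), (iii) and (v) below make no reference to the optimal value of
the infinite primal problem. In particular, (iii) is statement (iii) of
\cite[Theorem 3.1]{DGLV} without its zero gap requirement.

\begin{theorem}[$\cH$-reducibility on open sets]\label{red2}
Assume $(\mathrm{A})$, let $\cH$ be $\sigma$-compact, and let $U\subset X^*$ be
non-empty, convex and strongly open. Consider the assertions below, each of
which is required for all $x^*\in U$, the set $H$ being allowed to depend on
$x^*$:\newline
$\mathrm{(i)}$ $\inf(\rP^{x^*})=\max(\rD_\cH^{x^*})\in\R$.\newline
$\mathrm{(ii)}$ $\sup(\rD^{x^*})=\max(\rD_H^{x^*})\in\R$ for some
$H\in\cH$.\newline
$\mathrm{(iii)}$ $(\rD^{x^*})$ has a finite value and is $\cH$-reducible.\newline
$\mathrm{(iv)}$ $(\rP^{x^*})$ has a finite value and is $\cH$-reducible.\newline
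$\mathrm{(v)}$ There is $H\in\cH$ such that
$\inf(\rP_K^{x^*})=\inf(\rP_H^{x^*})\in\R$ whenever $H\subset K\in\cF(T)$.\newline
Then $\mathrm{(i)}\Leftrightarrow\mathrm{(ii)}\Rightarrow\mathrm{(iii)}$ and
$\mathrm{(i)}\Rightarrow\mathrm{(iv)}\Rightarrow\mathrm{(v)}$. If $\cH$ is
countable, then $\mathrm{(iv)}\Leftrightarrow\mathrm{(v)}$. If
$E\cap\dom f\ne\emptyset$ and each $(\rP^{x^*})$, $x^*\in U$, satisfies
$(\mathrm{R}_\cH)$, then all five assertions are equivalent.
\end{theorem}

\begin{proof}
The implications
$\mathrm{(i)}\Rightarrow\mathrm{(ii)}\Rightarrow\mathrm{(iii)}$ and
$\mathrm{(i)}\Rightarrow\mathrm{(iv)}\Rightarrow\mathrm{(v)}$ follow from weak
duality and from the monotonicity of the optimal values in the set of
constraints.

\imp{ii}{i} By (ii), $\varphi$ is finite on $U$ and
$\epi\varphi\cap(U\times\R)\subset\cA_\cH\subset\epi\varphi$. Lemmas
\ref{menger} and \ref{baire} give $\varphi=g^*$ on $U$. Together with (ii), this
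is (i).

\imp{v}{iv} (for countable $\cH$) By (v), $\psi$ is finite on $U$ and
$\epi\psi\cap(U\times\R)\subset\cB_\cH\subset\epi\psi$. The same lemmas give
$\psi=g^*$ on $U$, and (iv) follows.

Assume now feasibility and $(\mathrm{R}_\cH)$.

\imp{iii}{ii} Let $\sup(\rD^{x^*})=\sup(\rD_H^{x^*})\in\R$ with $H\in\cH$. Then
$\inf(\rP_H^{x^*})$ is finite, so $(\rD_H^{x^*})$ is solvable by
$(\mathrm{R}_\cH)$.

\imp{v}{ii} With $H$ as in (v), we have
\begin{equation*}
\sup(\rD^{x^*})\le\sup_{K\in\cF(T)}\inf(\rP_K^{x^*})=\inf(\rP_H^{x^*})
=\max(\rD_H^{x^*})\le\sup(\rD^{x^*}),
\end{equation*}
which gives (ii).
\end{proof}

For $T=\N$, let $v_m(x^*)$ be the optimal value of
$(\rP^{x^*}_{\{1,\dots,m\}})$, and let $v_\infty:=\lim_mv_m=-\psi$. The
following example shows that the open set $U$ in Theorem \ref{red2} cannot be
replaced by a point, or even by a dense subset of a ball.

\begin{example}\label{czero}
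Let $X=c_0$, with closed unit ball $B$ and unit vectors $e_k$. Take
$\cH=\cH_\N$ and
\begin{equation*}
f(x)=\delta_B(x)-x_1,\qquad f_k(x)=x_1-x_{k+1},\quad k\in\N .
\end{equation*}
The constraints are real-valued and $-e_1$ is a Slater point, so
$(\mathrm{R}_\cH)$ holds for every perturbation. Each $x\in E$ has $x_1\le0$,
while $e_1+\dots+e_{m+1}$ satisfies the first $m$ constraints. Hence
\begin{equation*}
v_\infty(x^*)\le-1+\|x^*\|<-\|x^*\|\le\inf(\rP^{x^*})
\quad\text{whenever }\|x^*\|<1/2 .
\end{equation*}
If $x^*$ is supported in $\{1,\dots,m+1\}$, then $v_j(x^*)=v_m(x^*)$ for
$j\ge m$, because the coordinates $m+2,\dots,j+1$ can be set equal to $1$ at no
cost. So the conditions in $\mathrm{(ii)}$, $\mathrm{(iii)}$ and $\mathrm{(v)}$
hold on a dense subset of the ball $\|x^*\|<1/2$, and those in $\mathrm{(i)}$
and $\mathrm{(iv)}$ hold at none of its points.
\end{example}

Such perturbations are nevertheless exceptional, even if the stationarity of
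$(v_m)$ is relaxed to convergence at an arbitrary prescribed rate. The category
argument below is of the kind used for slow approximation in \cite{Sha}.

\begin{proposition}\label{rate}
Let $X$ be a Banach space, let $T=\N$, and let $0\le\varepsilon_m\to0$. The set
$R$ of all $x^*\in X^*$ such that
\begin{equation*}
v_\infty(x^*)\in\R,\qquad v_\infty(x^*)-v_m(x^*)=O(\varepsilon_m),\qquad
v_\infty(x^*)<\inf(\rP^{x^*})
\end{equation*}
is meagre for the norm topology.
\end{proposition}

\begin{proof}
The functions $\psi_m:=-v_m$ are $w^*$-lsc and decrease to $\psi$. The set $R$
is the union over $k\in\N$ of the sets
\begin{equation*}
R_k:=\{x^*\in R:\psi_k(x^*)\le k,\ \
\psi_m(x^*)\le\psi(x^*)+k\varepsilon_m\text{ for all }m\ge k\}.
\end{equation*}
Suppose that the norm closure of some $R_k$ contains an open ball $V$. Then
$\psi\le\psi_k\le k$ on $V$. Being convex and finite at some point of $V$, the
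function $\psi$ is finite and norm continuous on $V$. So the inequalities
$\psi\le\psi_m\le\psi+k\varepsilon_m$, $m\ge k$, extend to all of $V$. On a
closed ball $B\subset V$ of positive radius, $\psi$ is thus a uniform limit of
$w^*$-lsc functions, and $M:=\epi\psi\cap(B\times\R)$ is $w^*$-closed. By Lemma
\ref{baire}, $\psi=g^*$ on the norm interior of $B$. This is impossible, since
that interior meets $R$. Hence each $R_k$ is nowhere dense.
\end{proof}

In Example \ref{czero}, therefore, any prescribed rate of convergence of
$(v_m(x^*))$ fails for generic $x^*$ in the ball $\|x^*\|<1/2$.

\section{Admissible index sets and decision spaces}

The Menger property is precisely what \eqref{new} demands of a metrizable index
space.

\begin{theorem}[Admissible index spaces]\label{index}
For a non-empty metrizable space $T$, the assertions below are
equivalent:\newline
$\mathrm{(i)}$ $T$ is Menger.\newline
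$\mathrm{(ii)}$ The equivalence \eqref{new} holds for $\cH=\cH_1$ whenever $X$
is a Banach space, $E\cap\dom f\ne\emptyset$, and $t\mapsto f_t(x)$ is usc on
$T$ for each $x\in X$.\newline
If $T$ is separable, it suffices to require $\mathrm{(ii)}$ for $X=\ell_2$.
\end{theorem}

\begin{proof}
\imp{i}{ii} Apply Theorem \ref{main}.

\imp{ii}{i} Suppose that $T$ is not Menger. We first choose a set $J$, a
subspace $Z\subset\ell_\infty(J)$, and usc functions $w_j:T\to[0,1]$, $j\in J$,
such that $w(t):=(w_j(t))_{j\in J}$ satisfies
\begin{equation}\label{dominate}
\{y\in Z:\|y\|_\infty\le1\}=\bigcup_{t\in T}\{y\in\ell_\infty(J):|y|\le w(t)\}.
\end{equation}

\textit{Case 1: $T$ is separable.} Since $T$ is Lindel\"of and not Menger, it
has increasing open covers $(O_{n,j})_{j\in\N}$, $n\in\N$, such that
$\bigcup_nO_{n,h(n)}\ne T$ for every $h\in\N^\N$. Take $J:=\N$, $Z:=c_0$ and
\begin{equation*}
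w_j(t):=\inf\big(\{1\}\cup\{1/n:t\in O_{n,j}\}\big).
\end{equation*}
Each $w_j$ is usc. Given $t$ and $n$, we have $w_j(t)\le1/n$ for all large $j$,
so $w(t)\in c_0$. Conversely, let $y\in c_0$ with $\|y\|_\infty\le1$. Choose
$h$ such that $|y_j|\le1/n$ for $j>h(n)$, and then
$t\notin\bigcup_nO_{n,h(n)}$. If $t\in O_{n,j}$, then $j>h(n)$ and
$|y_j|\le1/n$. Thus $|y|\le w(t)$, and \eqref{dominate} holds. We set
$X:=\ell_2$ and define $\Lambda:X\to\ell_1(J)$ by $\Lambda x:=(2^{-j}x_j)_j$.

\textit{Case 2: $T$ is not separable.} There are points $t_\beta$,
$\beta<\omega_1$, whose mutual distances are bounded below by a positive number.
Any set of such points is closed. Take $J:=\omega_1$, and let $Z$ consist of the
countably supported elements of $\ell_\infty(J)$. Let $w_j$ be the
characteristic function of $\{t_\beta:\beta\ge j\}$. Then $w_j$ is usc, and
\eqref{dominate} holds because the countable subsets of $\omega_1$ are the
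bounded ones. We set $X:=\ell_1(J)$ and let $\Lambda$ be the identity.

In both cases $Z$ is norm closed, contains the finitely supported vectors, and
does not contain the constant vector $\mathbf{1}$. Also, $\Lambda^*$ is
injective. Define
\begin{equation*}
f:=0,\qquad f_t(x):=\sum_{j\in J}w_j(t)\,|(\Lambda x)_j|-1 .
\end{equation*}
These functions are convex and continuous in $x$, and $f_t(0)=-1$. They are usc
in $t$, since the series converges uniformly in $t$. The function $f_t+1$ is the
support function of the compact convex set $\Lambda^*\{y:|y|\le w(t)\}$. So, for
$\mu\ge0$,
\begin{equation*}
\epi(\mu f_t)^*=\{(\Lambda^*y,r):|y|\le\mu w(t),\ r\ge\mu\},
\end{equation*}
and \eqref{dominate} gives
\begin{equation*}
\cA_{\cH_1}=\{(\Lambda^*y,r):y\in Z,\ \|y\|_\infty\le r\}.
\end{equation*}
This set is linearly closed, being an injective linear image of a norm closed
convex set. It is $\sigma$-convex: for a bounded sequence $(\Lambda^*y_n,r_n)$
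in it, $(y_n)$ is bounded, so the series $\sum_n\lambda_ny_n$ converges in $Z$
and has norm at most $\sum_n\lambda_nr_n$. However, $(\Lambda^*\mathbf{1},1)$
does not belong to it, although it is the $w^*$-limit of the net
$(\Lambda^*\mathbf{1}_F,1)$, where $\mathbf{1}_F$ is the characteristic vector
of the finite set $F\subset J$. By \eqref{old}, $\cH_1$-stable strong duality
fails, and so does (ii).
\end{proof}

The corresponding requirement on a metrizable decision space is completeness.

\begin{proposition}\label{complete}
A metrizable locally convex space $X$ is complete if and only if \eqref{new}
holds for $\cH=\cH_\N$ and every problem on $X$ with $T=\N$ and
$E\cap\dom f\neq\emptyset$.
\end{proposition}

\begin{proof}
If $X$ is complete, Theorem \ref{main} applies. Otherwise, take a point
$\hat x\notin X$ of the completion $\hat X$, and seminorms $q_1\le q_2\le\cdots$
defining the topology of $\hat X$. We identify $X^*$ with $\hat X^*$ and put
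\begin{equation*}
f:=0,\qquad f_k(x):=\inf_{s\in\R}q_k(x-s\hat x),\quad k\in\N .
\end{equation*}
The $f_k$ are continuous seminorms. Since $\R\hat x$ is closed in $\hat X$, we
have $E=X\cap\R\hat x=\{0\}$, so that $\epi g^*=X^*\times\R_+$.

A linear functional dominated by $\sum_{k\le m}\mu_kf_k$ vanishes at $\hat x$,
by density. Conversely, if $\langle x^*,\hat x\rangle=0$ and $|x^*|\le\mu q_k$,
then $x^*\le\mu f_k$. Therefore
\begin{equation*}
\cA_{\cH_\N}=\{x^*\in X^*:\langle x^*,\hat x\rangle=0\}\times\R_+\ne\epi g^*,
\end{equation*}
and $\cH_\N$-stable strong duality fails. Yet this set is linearly closed. It is
also $\sigma$-convex, because a sequence that is equicontinuous on $X$ is
equicontinuous on $\hat X$, so that its $\sigma$-convex combinations can be
evaluated termwise at $\hat x$.
\end{proof}

\end{document}
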